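\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\def\e{\epsilon}
\def\gm{\gamma}
\def\A{\mathbf{A}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\obs}{\mathbf y}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\col}{\mathbf a}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\sol}{\widehat{\x}}
\newcommand{\bigO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

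\title{On the number of nonzeros per column\\ needed for stable sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many rows must a random real $n\times N$ matrix with at most $d$ nonzeros per column have, if each fixed vector is to be recovered from its sketch, with probability $2/3$, to within $C$ times its best $s$-term approximation error in the $\ell_p$-norm? For fixed $d\ge2$, $C>1$ and $1<p\le2$ we show that the answer is
\[
n=\Theta\left(s\,(N/s)^{\frac{p}{(p+1)d-1}}\right).
\]
For $p=1$ the same holds up to a factor $\log^4(eN/s)$. The lower bound allows arbitrary real entries and arbitrary decoders. The matching construction, whose decoder is not efficient, has a smaller exponent than binary matrices can achieve. For unrestricted $d$, fixed $C$ and $1\le p\le2$ we prove that $\log(N/s)=\bigO\left(d\log(2+n/(sd))\right)$. Hence every such sketch with the optimal $\bigO(s\log(N/s))$ rows has $d=\Omega(\log(N/s))$, the degree of the standard expander construction.
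\end{abstract}

\section{Introduction}\label{sec:intro}
In compressed sensing and data streaming a vector $\x\in\RR^N$ is replaced by a linear sketch $\obs=\A\x\in\RR^n$ with $n\ll N$. From $\obs$ one seeks an approximation of $\x$ that is nearly as good as its best $s$-term approximation. Two costs matter. The number of rows $n$ is the storage. The number $d$ of nonzeros per column, which we call the {\em degree}, is the number of counters that change when an entry of $\x$ is updated, and $dN$ is the cost of applying $\A$. The first cost is understood: $\Theta(s\log(N/s))$ rows are necessary and sufficient, even if the matrix is random and only has to succeed on each fixed $\x$ with constant probability \cite{dipw,pw,bgiks,glps}. This manuscript is about the second cost.

Count-Sketch and Count-Min have $d=\bigO(\log N)$ \cite{ccf,cm}. The optimal number of rows is reached with $d=\bigO(\log(N/s))$, by adjacency matrices of expander graphs in the $\ell_1$-norm \cite{bgiks} and by the sketch of Nakos and Song in the $\ell_2$-norm \cite{ns}. In experiments, degrees as small as $8$ work well \cite{bgiks}. Bah and Tanner \cite{bt} set out to explain this, and proposed that $d=\bigO(\log_s(N/s))$ is compatible with the optimal number of rows. We shall see that it is not. The question behind their proposal is the basic one, however: what is the price, in rows, of a small degree? Experiments draw the signal independently of the matrix, and nothing obliges a designer to use binary entries or expanders. The question should therefore be asked of all random real matrices and all decoders.

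Existing lower bounds do not answer it. Those of Nachin \cite{nachin} and of Nelson and Nguyen \cite{nn} concern restricted isometries, which are sufficient for recovery but not necessary. Limits on expansion at a fixed degree follow from results on small dense subgraphs and subhypergraphs \cite{jst,kw}, but these select the bad set of columns after seeing the matrix. Wang, Wainwright and Ramchandran \cite{wwr} treat particular sparse ensembles with noise added to the measurements. Closest to our question are the update time bounds of Larsen, Nelson and Nguyen \cite{lnn}, which cover all nonadaptive streaming algorithms but, in the randomized case, need a small failure probability. To the best of our knowledge, it was open whether a logarithmic degree is needed at constant failure probability, and the optimal number of rows at a fixed degree $d\ge2$ was not known.

We answer both questions. For fixed $d$ we find the optimal number of rows, up to a constant factor for $1<p\le2$ and up to a polylogarithmic factor for $p=1$. For example, with two nonzeros per column, $\Theta(s^{3/5}N^{2/5})$ rows are necessary and sufficient in the $\ell_2$-norm, whereas binary matrices need $\Omega(s^{1/2}N^{1/2})$. For growing $d$ we prove a trade-off which shows that the degrees in \cite{bgiks,ns} are optimal for their number of rows.

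Section \ref{sec:prelim} fixes the terminology and Section \ref{sec:results} states the results. The matrix and its decoder are described in Section \ref{sec:construct}. Section \ref{sec:discuss} compares them with binary matrices, returns to \cite{bt}, and records the origins of the techniques. The remaining proofs are in Section \ref{sec:proof}, open questions are in Section \ref{sec:conclusion}, and Section \ref{sec:appdx} collects standard facts and elementary bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, and logarithms are natural. The number of nonzeros of $\x$ is $\|\x\|_0$, and $\sigma_s(\x)_p=\min\{\|\x-\uu\|_p:\|\uu\|_0\le s\}$. The vector $\x_\cS$ agrees with $\x$ on $\cS$ and vanishes elsewhere, and $\A_\cS$ consists of the columns of $\A$ indexed by $\cS$. The letter $K$ denotes a constant that may change from line to line, while $K_1,K_2,\dots$ keep their values. Throughout, $1\le p\le2$ and $1\le s\le N$, and
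\begin{equation}\label{eqn:gamma}
\gm=\frac{p}{(p+1)d-1},\qquad \Lambda=\min\left\{\frac1{p-1},\ \log\frac{eN}{s}\right\}\ge1,
\end{equation}
with $1/0=\infty$.

\subsection{Definitions}
\begin{definition}[Sketch]\label{def:sketch}
An {\em $(s,p,C)$-sketch} is a random matrix $\A\in\RR^{n\times N}$ together with a measurable, possibly randomized, decoder $(\A,\A\x)\mapsto\sol$ such that for each fixed $\x\in\RR^N$
\begin{equation}\label{eqn:guarantee}
\Prob\left(\|\sol-\x\|_p\le C\sigma_s(\x)_p\right)\ge 2/3 .
\end{equation}
It has {\em degree} $d$ if, almost surely, every column of $\A$ has at most $d$ nonzeros.
\end{definition}
This is the ``for each'' $\ell_p/\ell_p$ guarantee. A deterministic matrix that works for all $\x$ is a special case.

\begin{definition}[Collisions, forests and expanders]\label{def:forest}
Let $\A$ have exactly $d\ge2$ nonzeros per column. For a set $\cC$ of columns, $\Gamma(\cC)$ is the set of rows in which $\A_\cC$ has a nonzero, and $d|\cC|-|\Gamma(\cC)|$ is the number of {\em collisions} of $\cC$. The nonzeros define a bipartite graph on $\cC\cup\Gamma(\cC)$. We call $\cC$ {\em connected}, a {\em forest} or a {\em tree} if this graph is. A binary $\A$ is an {\em $(s,d,\e)$-expander} if every $\cC$ with $|\cC|\le s$ has at most $\e d|\cC|$ collisions.
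\end{definition}
A connected set of $k$ columns has at least $k-1$ collisions, with equality exactly for trees. The columns of a forest can be ordered so that each shares at most one row with the earlier ones. Since $d\ge2$, each column then has a row that meets no earlier column. We fix one such row and call it the {\em pivot} of the column.

\section{Results}\label{sec:results}
The main result is a sampling theorem for each degree.

\begin{theorem}\label{thm:main}
Let $1\le p\le2$ and $C>1$, and let $d\ge2$ be an integer.
\begin{itemize}
\item[a)] Every $(s,p,C)$-sketch of degree $d$ has $n\ge c\,s\,(N/s)^{\gm}$ rows, where $c>0$ depends only on $C$.
\item[b)] There is an $(s,p,C)$-sketch of degree $d$ with $n\le K\Lambda^4\,s\,(N/s)^{\gm}$ rows, where $K$ depends only on $d$ and $C$.
\end{itemize}
In particular, for fixed $d$, $C$ and $p>1$ the least number of rows is $\Theta(s(N/s)^\gm)$.
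\end{theorem}

Part a) is proved in Section \ref{sec:plower} and part b) in Section \ref{sec:construct}. The exponent can be read as follows. Suppose there are $n=Ds$ rows. The position of a nonzero carries about $\log D$ nats. Its value is seen through noise of relative size $D^{-1/p}$ and carries $p^{-1}\log D$ more. One of the $d$ values is spent on the unknown amplitude of the coordinate. Equating the total with $\log(N/s)$ gives $N/s=D^{d+(d-1)/p}=D^{1/\gm}$.

When $n=\bigO(s\log(N/s))$, part a) yields only $d=\Omega(\log(N/s)/\log\log(N/s))$. A different argument removes this loss, and needs only the average degree.

\begin{theorem}\label{thm:tradeoff}
Let $1\le p\le2$, $C\ge1$ and $d\ge1$. If the matrix of an $(s,p,C)$-sketch has $n$ rows and at most $dN$ nonzeros in expectation, then
\begin{equation}\label{eqn:tradeoff}
\log\frac Ns\le K\,d\,\log\left(2+\frac{n}{sd}\right),
\end{equation}
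where $K$ depends only on $C$.
\end{theorem}

For $p=1$ this is sharp up to a constant factor in $d$.

\begin{corollary}\label{cor:degree}
Fix $C\ge1$. Let $N\ge4s$ and $n=\omega s\log(N/s)$ with $\omega\ge2$. For $1\le p\le2$, every $(s,p,C)$-sketch with $n$ rows has degree
\begin{equation}\label{eqn:degree}
d=\Omega\left(1+\frac{\log(N/s)}{\log\omega}\right).
\end{equation}
If $p=1$, $C\ge3$ and $\omega$ exceeds an absolute constant, then this order is attained by an expander with $\ell_1$-minimization.
\end{corollary}

These two statements are proved in Sections \ref{sec:ptradeoff} and \ref{sec:pdegree}.

\section{Construction}\label{sec:construct}
Define a resolution $\eta\le1/2$ and a number $\theta$ by
\[
1/\eta=1+\left\lfloor (N/s)^{\gm/p}\right\rfloor,\qquad \theta=\eta^{-(p+1)/2}.
\]
They satisfy
\begin{equation}\label{eqn:relations}
1/\eta\le\theta\le\eta^{-p}\le4(N/s)^\gm,\qquad \theta^2\eta=\eta^{-p},\qquad \theta^{2d}\eta\ge N/s .
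\end{equation}
Let $b\ge s$ be a sparsity budget, to be chosen at the end, and put $m=\lceil K_2\Lambda^2b\,\eta^{-p}\rceil$. The constants $K_1,K_2\ge1$ of this section depend only on $d$.

The {\em weighted ensemble} has $d$ blocks of $m$ rows. Each column has one nonzero in each block. Its row is uniform in the block, its value is uniform on $[-2,-1]\cup[1,2]$, and all these choices are independent.

The decoder minimizes a penalized loss. For $a\ge0$ let
\[
g_a(r)=\left(1+|r|/\eta\right)^{(p+1)/2}\left(1+|r|\right)^a .
\]
Call a vector {\em admissible} if its support is a forest and its nonzero entries are multiples of $\eta$ of magnitude at least $1$. Let $\Delta_1(\obs)$ be a minimizer of
\begin{equation}\label{eqn:objective}
\Phi(\uu)=\theta^{\,d\|\uu\|_0}\prod_i g_4\big(y_i-(\A\uu)_i\big)
\end{equation}
over admissible $\uu$ with $\|\uu\|_0\le K_1\Lambda b$. It exists because the columns of a forest are linearly independent. For $\tau>0$ set $\Delta_\tau(\obs)=\tau\Delta_1(\obs/\tau)$, and let $\Delta_0(\obs)$ be a sparsest solution of $\A\uu=\obs$. Ties are broken by any fixed rule.

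The sparsity of $\x$ at scale $\tau$ is measured by
\[
\Psi_\tau(\x)=\sum_j\psi(x_j/\tau),\qquad \psi(u)=\min\left\{1,\ |u|^p,\ \eta^{p-2}u^2\right\},\qquad \Psi_0(\x)=\|\x\|_0 .
\]
This is continuous and nonincreasing in $\tau\ge0$, and tends to zero as $\tau\to\infty$.

\begin{proposition}\label{pro:known}
The constants $K_1,K_2$ and $K_3=K_3(d)$ can be chosen so that the following holds. Let $\A$ be drawn from the weighted ensemble with at most $N$ columns. Fix $\x$ and $\tau\ge0$ with $\Psi_\tau(\x)\le b$. Then with probability at least $0.97$,
\[
\|\Delta_\tau(\A\x)-\x\|_3\le K_3\,\tau\,(\Lambda b)^{1/3}.
\]
\end{proposition}

The proof is in Section \ref{sec:pknown}. The right scale $\tau$ is unknown, and there is no spare nonzero with which to measure it. We therefore assign each coordinate independently and uniformly to one of two classes. We sketch the two parts $\x^{(1)},\x^{(2)}$ of $\x$ on disjoint sets of rows, using independent draws $\A^{(1)},\A^{(2)}$ from the weighted ensemble. The resulting matrix has degree $d$ and $n=2dm$ rows. For $h=1,2$ let $\obs^{(h)}$ be the first block of $\A^{(h)}\x^{(h)}$, and put
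\[
\tau_h=\inf\left\{\tau>0:\ \Psi_\tau(\obs^{(h)})\le b/1000\right\}.
\]

\begin{lemma}\label{lem:scale}
Suppose $b/s$ exceeds an absolute constant. For each fixed $\x$ and $h$, with probability at least $0.98$,
\[
\Psi_{\tau_h}(\x)\le b\qquad\mbox{and}\qquad \tau_h\le10^6\,b^{-1/p}\sigma_s(\x)_p .
\]
\end{lemma}

This is proved in Section \ref{sec:pscale}. Each class is decoded at the scale supplied by the other: we apply $\Delta_{\tau_2}$ to the first sketch and $\Delta_{\tau_1}$ to the second. The results form a vector $\widetilde\x\in\RR^N$. The output $\sol$ keeps the $s$ entries of $\widetilde\x$ of largest magnitude.

\begin{proof}[Proof of Theorem \ref{thm:main} b)]
Given the classes, $\tau_2$ is independent of $\A^{(1)}$, and $\Psi_\tau(\x^{(1)})\le\Psi_\tau(\x)$ for all $\tau$. The same is true with the classes exchanged. By Lemma \ref{lem:scale} and Proposition \ref{pro:known}, with probability at least $0.9$,
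\[
\|\widetilde\x-\x\|_3\le K\Lambda^{1/3}b^{1/3-1/p}\sigma_s(\x)_p .
\]
Since $1/p-1/3\ge1/6$, H\"older's inequality shows that on every set of at most $s$ coordinates the $\ell_p$-norm of $\widetilde\x-\x$ is at most
\[
\delta:=K\Lambda^{1/3}(s/b)^{1/6}\sigma_s(\x)_p .
\]
Take $b=K_4\Lambda^2s$ with $K_4=K_4(d,C)$ so large that Lemma \ref{lem:scale} applies and $3\delta\le(C-1)\sigma_s(\x)_p$.

Let $\cS$ and $\cT$ index the $s$ largest entries of $\x$ and $\widetilde\x$ respectively. Then $\|\x_{\cS\setminus\cT}\|_p\le\|\x_{\cT\setminus\cS}\|_p+2\delta$, so $\|\x_{\cT^c}\|_p\le\sigma_s(\x)_p+2\delta$. Hence $\|\sol-\x\|_p\le\sigma_s(\x)_p+3\delta\le C\sigma_s(\x)_p$. Finally, $n=2dm\le K\Lambda^4s(N/s)^\gm$ by \eqref{eqn:relations}.
\end{proof}

\section{Discussion}\label{sec:discuss}
\subsection{Comparison to other constructions}
Every sketch has
\begin{equation}\label{eqn:trivial}
n\ge s .
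\end{equation}
Indeed, \eqref{eqn:guarantee} demands exact recovery of a Gaussian vector supported on $[s]$, which has probability zero if $n<s$.

For binary matrices a familiar count gives more. Some realization of the sketch recovers two thirds of the indicator vectors of $s$-sets. Their images are distinct nonnegative integer vectors with sum at most $ds$, so $\binom{n+ds}{ds}\ge\frac23\binom Ns$. Together with \eqref{eqn:trivial} this gives $n\ge\frac1{3e}s(N/s)^{1/d}$. Since $\gm<1/d$ for $d\ge2$, real weights save a power of $N/s$ at every fixed degree; see Table \ref{tab:exponents}.

\begin{table}[h]
\centering
\caption{Exponent of $N/s$ in the number of rows}\begin{tabular}{|l||c|c|c|c|}
\hline
{\bf Sketch} & $d=2$ & $d=3$ & $d=8$ & general $d$\\
\hline\hline
Binary (lower bound) & $1/2$ & $1/3$ & $1/8$ & $1/d$\\
\hline
Real, $\ell_2/\ell_2$ (optimal) & $2/5$ & $1/4$ & $2/23$ & $2/(3d-1)$\\
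\hline
Real, $\ell_1/\ell_1$ (optimal) & $1/3$ & $1/5$ & $1/15$ & $1/(2d-1)$\\
\hline
\end{tabular}
\label{tab:exponents}
\end{table}

\subsection{Implications for combinatorial compressed sensing}
Corollary \ref{cor:degree} says that, for the $\ell_1/\ell_1$ guarantee, randomization, real entries and unlimited decoding time together improve on the degree of expanders by at most a constant factor.

Theorem 3.1 of \cite{bt} asserts, for fixed $\e$, the existence of $(s,d,\e)$-expanders with $n=\bigO(s\log(N/s))$ and $d=\bigO(\log(N/s)/\log s)$. By Lemma \ref{lem:bgiks} and Corollary \ref{cor:degree}, this cannot hold for $\e\le1/14$ as $s\to\infty$. (The quantity called $\eta$ in \cite[Proposition 6.2]{bt} depends on the level of the dyadic splitting, but is treated as a constant when the levels are summed.) For expanders the obstruction is already visible in \cite{nachin}. Theorem \ref{thm:tradeoff} shows that no other linear sketch avoids it: such a degree forces $n\ge s^{1+\Omega(1)}$.

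The small exponents in Table \ref{tab:exponents} do suggest why a small degree is harmless in experiments. For $N/s=10^6$ even $(N/s)^{1/8}$ is less than $6$. Our constants are too large to turn this into a finite-size guarantee.

\begin{remark}[Origins of the techniques]
Viewing a sketch as a Gaussian channel follows Price and Woodruff \cite{pw}, and superposing signals at geometric scales follows Do Ba et al.\ \cite{dipw}. The leave-one-out leverage bound is as in \cite{clmmps}, and concavity of the entropy of sums goes back to \cite{kv}. What we add is a way to charge information only to the rows that the signal touches, however ill-conditioned the matrix is. In the construction, reading an index from a ratio of measurements is a known device, see for example \cite{hikp}. Forests of heavy columns were used by Price \cite{price}. Our union bound is of Bhattacharyya type, like the one for alternating cycles in planted matching \cite{dwxy}.
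\end{remark}

\section{Proofs}\label{sec:proof}

\subsection{Theorem \ref{thm:main} a)}\label{sec:plower}
Here $K$ depends only on $C$. By \eqref{eqn:trivial} we may assume $N\ge100s$.

\paragraph{The signal.} Put $M=20n$ and $\nu=c_0(s/M)^{1/p}$, where $c_0\in(0,1)$ is small in terms of $C$. Take independent uniform indices $j_1,\dots,j_{s+M}\in[N]$ and independent standard Gaussians $w_1,\dots,w_{s+M}$. With $\mathbf e_j$ the coordinate vectors, let
\[
\x=\x^0+\z,\qquad \x^0=\sum_{l\le s}w_l\mathbf e_{j_l},\qquad \z=\nu\sum_{l>s}w_l\mathbf e_{j_l}.
\]
By averaging, fix a matrix and a deterministic decoder for which \eqref{eqn:guarantee} holds with respect to this random $\x$. Let $\mathcal L(\obs)$ index the $2s$ entries of $\sol$ of largest magnitude. Say that $l\in[s]$ is {\em found} if $j_l\in\mathcal L(\obs)$ and $|w_l|\le3$.

We have $\sigma_s(\x)_p\le\|\z\|_p$ and, as $p\le2$, $\EE\|\z\|_p^p\le M\nu^p=c_0^ps$. So for small $c_0$, with probability at least $2/3-0.01$, at most $s/100$ entries of $\sol-\x^0$ have magnitude $1/200$ or more. In that event $\mathcal L(\obs)$ contains every $j$ with $|\widehat x_j|\ge1/200$, and hence all but $s/100$ of the $j$ with $|x^0_j|\ge1/100$. Also, with probability at least $0.97$, a given $j_l$ occurs only once among $j_1,\dots,j_s$ and $1/100\le|w_l|\le3$. By exchangeability, each $l\in[s]$ is found with probability at least $0.6$.

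\paragraph{A well-conditioned scale.} Let $\col_l$ be column $j_l$ of $\A$. For $\cT\subseteq[s]$ put
\[
\boldsymbol\Sigma_\cT=\nu^2\sum_{l>s}\col_l\col_l^T+\sum_{l\in\cT}\col_l\col_l^T .
\]
Let $\|\col\|_\cT^2=\col^T\boldsymbol\Sigma_\cT^{+}\col$ on the range of $\boldsymbol\Sigma_\cT$, and $\|\col\|_\cT=\infty$ elsewhere. The quantity $\phi(l,\cT)=1+\|\col_l\|_\cT^2$ does not increase as $\cT$ grows.

If $\phi(s,\emptyset)>1+\nu^{-2}$, then $\col_s$ has leverage score greater than $1/2$ among $\col_s,\dots,\col_{s+M}$. These $M+1$ scores are exchangeable and sum to at most $n$, so this happens with probability less than $0.1$. Define
\[
\beta_i=2^{1-11i}/\nu,\qquad t_i=\left\lfloor(s-1)(1-2^{-i})\right\rfloor\qquad(i\ge0).
\]
With probability at least $1/2$, the index $s$ is found and $\phi(s,[t_0])\le\beta_0^2$. Since $\phi\ge1$ and $\beta_i\to0$, there is then an $i\ge0$ such that
\begin{equation}\label{eqn:crossing}
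s\mbox{ is found},\qquad \phi(s,[t_i])\le\beta_i^2,\qquad \phi(s,[t_{i+1}])>\beta_{i+1}^2 .
\end{equation}
Fix $i$ for which \eqref{eqn:crossing} has probability at least $2^{-i-2}$. Write $\beta=\beta_i$, which is necessarily at least $1$. Put $\cT=[t_i]$ and $\mathcal B=\{t_i+1,\dots,t_{i+1}+1\}\subseteq[s]$, so that $|\mathcal B|\ge s2^{-i-2}$.

Call $l\in\mathcal B$ {\em regular} if it is found, $\phi(l,\cT)\le\beta^2$, and $\phi(l,\cT\cup\mathcal B\setminus\{l\})>2^{-22}\beta^2$. By exchangeability each $l\in\mathcal B$ is regular with probability at least $2^{-i-2}$. Hence, with probability at least $2^{-i-3}$, at least $2^{-i-3}|\mathcal B|$ indices are regular.

By averaging over signs, there are signs for which the sum $\sum\pm w_l\col_l$ over the regular $l$ has squared $\|\cdot\|_\cT$-norm at most $\sum w_l^2\|\col_l\|_\cT^2$. Let $\cI$ be the larger sign class and $\cI'$ the other. Write $X_\cI=\sum_{l\in\cI}w_l\col_l$, and let $\mathcal V$ be the range of $\boldsymbol\Sigma_\cT$ with the Euclidean norm $\|\cdot\|_\cT$. We have shown that with probability at least $2^{-i-3}$ there are disjoint $\cI,\cI'\subseteq\mathcal B$ with
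\begin{equation}\label{eqn:sizes}
k:=|\cI|\ge|\cI'|,\qquad k\ge s4^{-i}/64,
\end{equation}
such that
\begin{itemize}
\item[(i)] $j_l\in\mathcal L(\obs)$ for all $l\in\cI$;
\item[(ii)] the vectors $\col_l$, $l\in\cI$, lie in $\mathcal V$, and their Gram matrix $\mathbf Q$ has $\det(\mathbf I+\mathbf Q)\ge(2^{-11}\beta)^{2k}$;
\item[(iii)] $X_{\cI'}\in\mathcal V$ and $\|X_\cI-X_{\cI'}\|_\cT^2\le18k\beta^2$.
\end{itemize}
For (ii), the matrix determinant lemma gives $\det(\mathbf I+\mathbf Q)=\prod_{l\in\cI}\phi(l,\cT\cup\{l'\in\cI:l'<l\})$, and each factor exceeds $2^{-22}\beta^2$ by monotonicity.

\paragraph{Counting.} Fix $\cI,\cI'$ satisfying \eqref{eqn:sizes}. We bound the probability of (i)--(iii). Condition on all $j_l$ with $l\notin\cI$, and on all $w_l$ with $l\in[s]\setminus(\cT\cup\cI)$. This fixes $\mathcal V$ and $X_{\cI'}$. The sketch $\obs$ is a fixed translate of $Y=X_\cI+Z$, where $Z$ is standard Gaussian on $\mathcal V$ and is independent of the indices and amplitudes in $\cI$.

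To each value of $J=(j_l)_{l\in\cI}$ assign a set $\cR$ of $\min\{n,dk\}$ rows that contains the supports of its columns. There are at most $(en/k)^{dk}$ such sets. Let $\mathcal W$ be the space of vectors in $\mathcal V$ supported on $\cR$, let $r\le dk$ be its dimension, and let $P$ be the orthogonal projection of $\mathcal V$ onto $\mathcal W$. The Chernoff bound gives
\[
\Prob\left(\|PZ\|_\cT^2>100\cdot4^idk\right)\le2^{dk/2}e^{-25\cdot4^idk}\le e^{-40\cdot4^ik}.
\]
Outside this event, (iii) implies $\|P(Y-X_{\cI'})\|_\cT\le R\sqrt{dk}$ with $R=15\cdot2^i\beta$.

Given a $J$ that satisfies (ii), $Y$ is Gaussian on $\mathcal V$. On the region just described its density is at most
\[
f_\cR(Y)=(2^{11}/\beta)^k\,(2\pi)^{-r/2}\,\varphi(Y-PY)\,\mathbf 1\left\{\|P(Y-X_{\cI'})\|_\cT\le R\sqrt{dk}\right\},
\]
where $\varphi$ is the standard Gaussian density on the orthogonal complement of $\mathcal W$. This function depends on $J$ only through $\cR$. Bounding the indicator by $\exp\left(dk/2-\|P(Y-X_{\cI'})\|_\cT^2/(2R^2)\right)$ shows that
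\[
\int f_\cR\le(2^{11}/\beta)^k(2R)^{dk}.
\]
Each $J$ has probability $N^{-k}$, and for each $Y$ at most $(2s)^k$ values of $J$ satisfy (i). So (i)--(iii) hold with probability at most
\[
e^{-40\cdot4^ik}+\left(\frac{2s}N\right)^k\sum_\cR\int f_\cR\ \le\ e^{-40\cdot4^ik}+\left[\frac sN\left(\frac{K8^in}{s}\right)^d\beta^{d-1}\right]^k .
\]

For given $k$ there are at most $(es/k)^{2k}\le(e^{11}16^i)^k$ pairs $(\cI,\cI')$. Summed over all pairs, the first term contributes at most $2^{-i}/99$. In the second term we use $\beta\le K2^{-11i}(n/s)^{1/p}$ and $4+3d-11(d-1)\le-1$. We obtain
\[
\frac{2^{-i}}8\le\frac{2^{-i}}{99}+\sum_{k\ge1}\left[2^{-i}\,\frac sN\left(\frac{Kn}s\right)^{1/\gm}\right]^k .
\]
This forces $(s/N)(Kn/s)^{1/\gm}\ge1/100$, as required. \qed

\subsection{Theorem \ref{thm:tradeoff}}\label{sec:ptradeoff}
Fix $s$ disjoint groups of $\lfloor N/s\rfloor$ coordinates. Let $\bxi$ be the indicator vector of one uniformly chosen coordinate from each group. Put $L=\lceil n/(sd)\rceil$ and $R=1+8(C+1)L$. Take independent copies $\bxi_{t,l}$ of $\bxi$, for $t\ge0$ and $l\in[L]$, and an independent standard Gaussian $\mathbf g\in\RR^N$. Define
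\[
\z_t=\mathbf g+\sum_{u<t}R^u\sum_{l=1}^L\bxi_{u,l}.
\]
For a realization of $\A$, let $\mathbf g'$ be an independent standard Gaussian on the orthogonal complement of its range, and set
\[
Z_t=\A\z_t+\mathbf g',\qquad Y_t=Z_t+R^t\A\bxi_{t,1}.
\]
Each of these is a nondegenerate Gaussian plus a vector with finitely many values, so all differential entropies below are finite. We bound the mutual information $I_t(\A)=I(\bxi_{t,1};Y_t)$ from both sides.

\paragraph{Lower bound.} The signal $\bxi_{t,1}+R^{-t}\z_t$ is independent of $\A$, and its sketch is a function of $Y_t$. For large $t$, with probability at least $5/6$ we have $(C+1)R^{-t}\|\z_t\|_p\le s^{1/p}/4$. Thus with probability at least $1/2$ the decoder returns $\sol$ with $\|\sol-\bxi_{t,1}\|_p\le s^{1/p}/4$. The largest entry of $\sol$ in a group then identifies the chosen coordinate in at least half of the groups. The groups are independent, so Fano's inequality applied to each of them gives, for all large $t$,
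\begin{equation}\label{eqn:fano}
\EE\,I_t(\A)\ge s\left(\tfrac14\log\lfloor N/s\rfloor-\log2\right).
\end{equation}

\paragraph{Upper bound.} Fix $\A$. Let $\cR$ be the set of rows met by the columns in $\supp\bxi_{t,1}$, let $\mathcal U$ be its complement, and put $r=\EE|\cR|$. The law of $\cR$ does not depend on $t$. Comparison with the law proportional to $L^{-|\cR|}$ bounds its entropy by $r\log L+n/L$. Therefore
\begin{equation}\label{eqn:split}
I_t(\A)\le r\log L+n/L+h(Y_t\mid\cR)-h(Z_t).
\end{equation}

For a fixed set $\mathcal D$ of rows write $H_t(\mathcal D)=h((Z_t)_{\mathcal D})$. Put $V=R^t\sum_{l\ge2}\A\bxi_{t,l}$, so that $Z_{t+1}=Y_t+V$. The vector $V$ is independent of $(Y_t,\cR)$, and conditioning on it cannot increase entropy. Hence
\[
h\big((Y_t)_\cR\mid(Y_t)_{\mathcal U},\cR\big)\le h\big((Z_{t+1})_\cR\mid(Z_{t+1})_{\mathcal U},\cR\big).
\]
On $\mathcal U$ we have $Y_t=Z_t$ and $Z_{t+1}=Z_t+V$, and the pair $(Z_t,V)$ is independent of $\cR$. By the chain rule the last inequality gives
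\begin{equation}\label{eqn:chain}
h(Y_t\mid\cR)-\EE H_t(\mathcal U)\le H_{t+1}([n])-h\big((Z_t+V)_{\mathcal U}\mid\cR\big).
\end{equation}

For fixed $\mathcal D$, the entropy of $(Z_t+R^t\sum_{l\le k}\A\bxi_{t,l})_{\mathcal D}$ is concave in $k$. Indeed, its increment is the mutual information between this sum and its last term, which is nonincreasing in $k$ by data processing. Taking $k=L-1$ gives
\[
h\big((Z_t+V)_{\mathcal D}\big)\ge\tfrac1LH_t(\mathcal D)+\left(1-\tfrac1L\right)H_{t+1}(\mathcal D).
\]
Substituting in \eqref{eqn:chain}, we get
\[
h(Y_t\mid\cR)-h(Z_t)\le F_{t+1}-F_t,\qquad F_t:=H_t([n])-\left(1-\tfrac1L\right)\EE H_t(\mathcal U).
\]

The right side telescopes. Every coordinate of $Z_T$ has variance $\bigO(R^{2T})$, and so has entropy at most $T\log R+\bigO(1)$. The implied constants may depend on $\A$ but not on $T$. By subadditivity,
\[
F_T\le\EE H_T(\cR)+\tfrac1L\EE H_T(\mathcal U)\le(r+n/L)\,T\log R+\bigO(1).
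\]
Together with \eqref{eqn:split} this yields
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}I_t(\A)\le(r+n/L)\log(eLR).
\]
The average of $r$ over $\A$ is at most $dN/\lfloor N/s\rfloor\le2sd$, and $n/L\le sd$. Since $I_t(\A)\le s\log N$, the reverse Fatou lemma and \eqref{eqn:fano} give
\[
\tfrac14\log\lfloor N/s\rfloor-\log2\le3d\log(eLR).
\]
As $d\ge1$, this implies \eqref{eqn:tradeoff}. \qed

\subsection{Corollary \ref{cor:degree}}\label{sec:pdegree}
With $\lambda=d^{-1}\log(N/s)$, Theorem \ref{thm:tradeoff} reads $\lambda\le K\log(2+\omega\lambda)\le K\log\omega+K\log(1+\lambda)$. Thus $\lambda=\bigO(\log\omega)$, which gives \eqref{eqn:degree}.

The converse is the standard union bound. Let $\e=1/14$ and $d=\lceil100(1+\log(N/s)/\log\omega)\rceil$. Take $d$ blocks of $m'=\lfloor n/d\rfloor\ge\omega s/402$ rows, and place a single one uniformly in each block of each column. The probability that this is not a $(2s,d,\e)$-expander is at most
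\[
\sum_{k\le2s}\left[\frac{eN}{k}\left(\frac{ek}{\e m'}\right)^{\e d}\right]^k .
\]
The bracket increases with $k$, and for large $\omega$ it is at most $(eN/s)\,\omega^{-\e d/2}\le1/4$. So an expander exists, and Lemma \ref{lem:bgiks} applies. \qed

\subsection{Proposition \ref{pro:known}}\label{sec:pknown}
Here and in Section \ref{sec:pweight}, $K$ depends only on $d$, and not on $K_1$ or $K_2$. Exposing the nonzeros one at a time shows that a fixed set of $k$ columns satisfies
\begin{equation}\label{eqn:collisions}
\Prob(\mbox{at least $q$ collisions})\le2^{dk}(k/m)^q .
\end{equation}
A set that is not a forest contains, for some $k$, a set of $k$ columns with at least $k$ collisions. So a fixed set of at most $b$ columns fails to be a forest with probability at most $\sum_{k\ge1}(2^deb/m)^k$. This is at most $0.01$ for large $K_2$.

\paragraph{The case $\tau=0$.} Condition on the positions of the nonzeros, and suppose that $\cS=\supp\x$ is a forest. Every nonempty subforest has at least two leaves, and these are rows. Hence $\A_\cS$ is injective and its range contains no coordinate vector.

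Let $\cT\ne\cS$ with $|\cT|\le|\cS|$, and condition on $\A_\cT$. The vector $\A\x_{\cS\setminus\cT}$ has a density on the space of vectors supported on the nonempty set $\Gamma(\cS\setminus\cT)$. If $\A\x$ lay in the range of $\A_\cT$ with positive probability, that range would contain this whole space. It would then contain the range of $\A_\cS$ and a coordinate vector, which is impossible by dimension. So almost surely $\x$ is the unique sparsest solution.

\paragraph{The case $\tau>0$.} Rescale so that $\tau=1$. Let $\cS=\{j:|x_j|\ge1\}$, so that $|\cS|\le b$. Obtain $\x^*$ from $\x_\cS$ by rounding each entry towards zero to a multiple of $\eta$, and put $\z=\x-\x^*$. Then
\begin{equation}\label{eqn:tail}
|z_j|\le1\ \mbox{ for all }j,\qquad |z_j|\le\eta\ \mbox{ for }j\in\cS,\qquad \|\z\|_2^2\le\Psi_1(\z)\le b .
\end{equation}
With probability at least $0.99$ the set $\cS$ is a forest, and then $\x^*$ is admissible.

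To a nonempty set $\cC$ of columns attach the weight
\[
W(\cC)=\sum_{\uu}\theta^{\,d(|\cS\cap\cC|-\|\uu\|_0)}\prod_{i\in\Gamma(\cC)}\frac{g_7\big(e_i+(\A\z_\cC)_i\big)}{g_1\big(e_i+(\A(\x_\cC-\uu))_i\big)},\qquad e_i=(\A\z_{\cC^c})_i .
\]
The sum runs over admissible $\uu$ with $\cC\setminus\cS\subseteq\supp\uu\subseteq\cC$. The key input is the following lemma, which is proved in Section \ref{sec:pweight}.

\begin{lemma}\label{lem:weight}
There are deterministic $\mu_j\ge0$ with $\sum_j\mu_j\le K\Lambda b$ such that the following holds. Given the positions of the nonzeros of $\A_\cC$, if $\cC$ has $q$ collisions then
\[
\EE\,W(\cC)\le(\Lambda\eta^{-p})^q\prod_{j\in\cC}\mu_j .
\]
\end{lemma}

By the lemma, \eqref{eqn:collisions} and the choice of $m$, the expected total weight of the sets with $k$ columns and $q$ collisions is at most
\[
\left(\frac{K\Lambda b}{k}\right)^k\left(\frac{k}{K_2\Lambda b}\right)^q .
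\]
For $q=k-1$ this is at most $K\Lambda b(K/K_2)^{k-1}$. By Markov's inequality there is $K_5=K_5(d)$ such that, for all large $K_2$, with probability at least $0.99$,
\begin{equation}\label{eqn:trees}
\sum_{\cC\ \mathrm{a\ tree}}27^{|\cC|}\,W(\cC)\le K_5\Lambda b .
\end{equation}
Set $K_1=K_5+2$ and require $K_2\ge4K_1$. For $k\le2K_1\Lambda b$ the sum of the above bound over $q\ge k$ is at most $2(K/K_2)^k$. So for large $K_2$, with probability at least $0.99$,
\begin{equation}\label{eqn:cycles}
\mbox{every connected $\cC$ with $|\cC|\le2K_1\Lambda b$ and $W(\cC)\ge1$ is a tree.}
\end{equation}

Assume that $\cS$ is a forest and that \eqref{eqn:trees} and \eqref{eqn:cycles} hold. Let $\mathbf v=\Delta_1(\A\x)$, and let $\cC$ be a connected component of $\cS\cup\supp\mathbf v$. Then $|\cC|\le2K_1\Lambda b$. Replacing $\mathbf v$ by $\x^*$ on $\cC$ gives an admissible vector $\mathbf v'$, because different components share no rows. Call $\cC$ {\em replaceable} if $\|\mathbf v'\|_0\le K_1\Lambda b$. In that case $\Phi(\mathbf v)\le\Phi(\mathbf v')$.

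The residuals of $\mathbf v$ and $\mathbf v'$ differ only on $\Gamma(\cC)$. There they equal
\[
r_i=e_i+(\A(\x_\cC-\mathbf v_\cC))_i\qquad\mbox{and}\qquad r_i'=e_i+(\A\z_\cC)_i .
\]
Put $\mathbf w=(\mathbf v-\x^*)_\cC$. For a replaceable component, the term $\uu=\mathbf v_\cC$ of the weight gives
\[
W(\cC)\ge\frac{\Phi(\mathbf v')}{\Phi(\mathbf v)}\prod_{i\in\Gamma(\cC)}(1+|r_i|)^3(1+|r_i'|)^3\ge\left(1+\|\A\mathbf w\|_1\right)^3 .
\]
By \eqref{eqn:cycles}, $\cC$ is a tree. If $i$ is the pivot of $j\in\cC$, then $|w_j|\le|(\A\mathbf w)_i|+2\sum_{j'}|w_{j'}|$, where $j'$ runs over the later columns. Back substitution gives $\|\mathbf w\|_1\le3^{|\cC|}\|\A\mathbf w\|_1$. Thus, for every replaceable component,
\begin{equation}\label{eqn:component}
\max\left\{|\cC|,\ \|(\mathbf v-\x^*)_\cC\|_3^3\right\}\le27^{|\cC|}\,W(\cC).
\end{equation}

A component on which $\mathbf v$ has at least as many nonzeros as $\x^*$ is replaceable. By \eqref{eqn:trees} and \eqref{eqn:component} these components have total size at most $K_5\Lambda b$, so $\|\mathbf v\|_0\le K_5\Lambda b+b$. By the choice of $K_1$, every component is therefore replaceable. Summing \eqref{eqn:component} gives $\|\mathbf v-\x^*\|_3^3\le K_5\Lambda b$. Since $\|\z\|_3^3\le b$ by \eqref{eqn:tail}, the proof is complete. \qed

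\subsection{Lemma \ref{lem:weight}}\label{sec:pweight}
Call $j$ {\em heavy} if $|x_j|\ge1/2$ and {\em light} otherwise. There are at most $4b$ heavy indices. Fix the forest $\mathcal F=\supp\uu$, for which there are at most $2^{|\cC|}$ choices, together with its order and pivots. Each $j\in\cC$ is of one of three kinds:
\begin{center}
{\em retained} (heavy and in $\mathcal F$),\qquad {\em spurious} (light and in $\mathcal F$),\qquad {\em missed} (in $\cS\setminus\mathcal F$).
\end{center}
Spurious and missed columns are called {\em wrong}. They satisfy $|x_j-u_j|\ge1/2$.

\paragraph{Column factors.} Since $g_7(r+r')\le g_7(r)g_7(r')$, the product of the numerators is at most $\prod_ig_7(e_i)\prod_{j\in\cC}g_7(2z_j)^d$. By \eqref{eqn:tail} and $d(p+1)/2\ge2$, we have $g_7(2z_j)^d\le K$ for $j\in\cS$, and $g_7(2z_j)^d\le K(1+\theta^dz_j^2)$ for all $j$. Including the power of $\theta$ in the definition of $W$, column $j$ contributes at most
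\begin{equation}\label{eqn:columns}
K\ \mbox{ if retained},\qquad K\theta^d\ \mbox{ if missed},\qquad K\theta^{-d}(1+\theta^dz_j^2)\ \mbox{ if spurious}.
\end{equation}

\paragraph{Row factors.} It remains to average $\prod_ig_7(e_i)/g_1(r_i)$ over the values of the nonzeros of $\A_\cC$ and to sum it over $\uu$, where $r_i=e_i+(\A(\x_\cC-\uu))_i$. Condition on the $e_i$, which are independent of $\A_\cC$.

We first average over the entries in rows that are not pivots. These rows are independent, and our bounds for them will be uniform in $\uu$. We then sum over the $u_j$, $j\in\mathcal F$, in order. When its turn comes, $u_j$ appears only in the factor of its own pivot, and our bound for that sum will be uniform in the remaining variables. In this way each row yields one factor.

We use the convex function $G(e)=1+|e/\eta|^p+\Lambda\eta^{-p}e^{10}$ and the following bounds, which are derived in Section \ref{sec:inequalities}:
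\begin{equation}\label{eqn:elementary}
\int_\RR\frac{dr}{g_1(r)}\le K\Lambda\eta,\qquad g_7(e)\le KG(e),\qquad g_7(e)\le\frac{KG(e)}{\Lambda\theta\eta}\ \mbox{ if }|e|>\tfrac14 .
\end{equation}
The average or sum of $1/g_1(r_i)$ is at most
\begin{itemize}
\item[(A)] $1$, for any row that is not a pivot;
\item[(B)] $K\Lambda\eta$, for a row that is not a pivot and meets a wrong column, because the contribution of that column to $r_i$ has density at most $1$;
\item[(C)] $K\Lambda$, for a pivot, because $r_i$ runs through an arithmetic progression with step at least $\eta$.
\end{itemize}

Suppose row $i$ meets $t_i$ columns of $\cC$, of which $t_i'$ are wrong. Put $\chi_i=\Lambda$ if it is the pivot of a retained column, $\chi_i=1/\eta$ if it is the pivot of a spurious column, and $\chi_i=1$ otherwise. We claim that its factor is at most
\begin{equation}\label{eqn:rows}
K\,G(e_i)\,\chi_i\,\theta^{-t_i'}\,(\Lambda\eta^{-p})^{t_i-1}.
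\end{equation}

If $t_i'<t_i$, this follows from (A), (C) and $\theta\le\eta^{-p}$.

If $t_i'=t_i\ge2$, then $\theta^{-t_i}\eta^{-p(t_i-1)}\ge\theta^{-2}\eta^{-p}=\eta$ by \eqref{eqn:relations}. The claim follows from (B) and (C).

Finally let $t_i'=t_i=1$, and let $j$ be the column in question. If $|e_i|>1/4$, combine (B) or (C) with the last bound in \eqref{eqn:elementary}. If $|e_i|\le1/4$, then $|r_i|\ge|x_j-u_j|/2$, so $1/g_1(r_i)\le K\theta^{-1}|x_j-u_j|^{-2}$. This is at most $K/\theta$, and its sum over $u_j$ is at most $K/(\theta\eta)$. This proves \eqref{eqn:rows}.

\paragraph{Combining the factors.} In Section \ref{sec:inequalities} we also show that
\begin{equation}\label{eqn:noise}
\EE\prod_{i\in\Gamma(\cC)}G(e_i)\le K^{|\cC|}.
\end{equation}
Now multiply \eqref{eqn:columns} and \eqref{eqn:rows}. We have $\sum_i(t_i-1)=q$. Each wrong column receives a factor $\theta^{-d}$, and each column of $\mathcal F$ has one pivot. The lemma follows with
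\[
\mu_j=K\Lambda\ \mbox{ for heavy }j,\qquad \mu_j=\frac{K(1+\theta^dz_j^2)}{\theta^{2d}\eta}\ \mbox{ for light }j .
\]
By \eqref{eqn:relations} and \eqref{eqn:tail}, these sum to at most $K(\Lambda b+s+b)\le K\Lambda b$. \qed

\subsection{Lemma \ref{lem:scale}}\label{sec:pscale}
Write $\obs=\obs^{(h)}$. The columns are placed independently, and each meets a given row of this block with probability $1/(2m)$. The function $f(v)=\psi(\sqrt v)$ is concave, nondecreasing and subadditive. It is at most $\eta^{p-2}v$, with equality for $v\le\eta^2$.

Fix $\tau>0$. Let $V_i$ be the sum of $v_j=(x_j/\tau)^2$ over the columns that meet row $i$, and put $F=\sum_if(V_i)\le\Psi_\tau(\x)$. Given the positions, the variables $\psi(y_i/\tau)\in[0,1]$ are independent. Jensen's inequality bounds their means by $4f(V_i)$. The Paley--Zygmund inequality for random signs gives $(y_i/\tau)^2\ge V_i/2$ with probability at least $1/12$. Hence
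\begin{equation}\label{eqn:twosided}
F/24\le\EE\left[\Psi_\tau(\obs)\mid\mbox{positions}\right]\le4F .
\end{equation}

{\em Upper bound on $\tau_h$.} Assume $b\ge10^6s$. If $\sigma_s(\x)_p=0$ then $\|\obs\|_0\le s$, so $\tau_h=0$. Otherwise take $\tau=(10^6/b)^{1/p}\sigma_s(\x)_p$. Then $\Psi_\tau(\x)\le s+10^{-6}b$. By \eqref{eqn:twosided} and Markov's inequality, $\tau_h\le\tau$ with probability at least $0.99$.

{\em Bound on $\Psi_{\tau_h}(\x)$.} There is nothing to prove if $\|\x\|_0\le b$. Otherwise choose $\tau>0$ with $\Psi_\tau(\x)=b$. Call a column $j$ that meets row $i$ {\em clear} if $V_i-v_j\le\eta^2$. A row with two clear columns has $V_i\le2\eta^2$. So in every row, $f(V_i)$ is at least half the sum of $f(v_j)$ over its clear columns.

Given that $j$ meets row $i$, we have $\EE f(V_i-v_j)\le b/(2m)\le f(\eta^2)/2$. So $j$ is then clear with probability at least $1/2$, and it follows that $\EE F\ge b/8$. Moving column $j$ changes $F$ by at most $f(v_j)\le1$. By the Efron--Stein inequality, $F$ has variance at most $b$. Given the positions, $\Psi_\tau(\obs)$ has variance at most $4b$.

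For large $b$, two applications of Chebyshev's inequality give $F\ge b/16$ and $\Psi_\tau(\obs)>b/1000$, with probability at least $0.99$. Then $\tau_h\ge\tau$, and so $\Psi_{\tau_h}(\x)\le b$. \qed

\section{Conclusion}\label{sec:conclusion}
We determined the price of a small degree for randomized linear sketches with an $\ell_p/\ell_p$ guarantee, $1\le p\le2$. At a fixed degree $d\ge2$ the optimal exponent of $N/s$ in the number of rows is $p/((p+1)d-1)$, and binary matrices cannot attain it. At the optimal number of rows, a degree of order $\log(N/s)$ cannot be avoided.

Three questions remain. For $p=1$ the bounds of Theorem \ref{thm:main} differ by the factor $\log^4(eN/s)$. We have not determined how the constant in that theorem should depend on $d$. Finally, our decoder is an exhaustive minimization, and we do not know whether the same exponent can be reached in polynomial time.

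\section{Appendix}\label{sec:appdx}
\subsection{Results used from the literature}
\begin{lemma}[Theorem 3 of \cite{bgiks}, with $\e=1/14$]\label{lem:bgiks}
Let $\A$ be a $(2s,d,1/14)$-expander. For every $\x$, any minimizer $\sol$ of $\|\uu\|_1$ subject to $\A\uu=\A\x$ satisfies $\|\sol-\x\|_1\le3\sigma_s(\x)_1$.
\end{lemma}

\begin{lemma}[Negative association, \cite{dr}]\label{lem:na}
Throw balls into bins independently, with arbitrary distributions. If $F_i\ge0$ is a nondecreasing function of the set of balls in bin $i$, then $\EE\prod_iF_i\le\prod_i\EE F_i$.
\end{lemma}

\subsection{Derivation of inequalities}\label{sec:inequalities}
\subsubsection{Inequalities \eqref{eqn:elementary}}
For $p>1$ we have $\int_0^\infty(1+r/\eta)^{-(p+1)/2}dr=2\eta/(p-1)$. For every $p\ge1$,
\[
\int_0^\infty\frac{dr}{g_1(r)}\le\int_0^\infty\frac{\eta\,dr}{(\eta+r)(1+r)}=\frac{\eta\log(1/\eta)}{1-\eta}\le2\eta\log\frac{eN}s .
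\]
This proves the first bound. For $|e|\le1/4$ we have $g_7(e)\le K(1+|e/\eta|^p)$, because $(p+1)/2\le p$. For $|e|>1/4$, \eqref{eqn:relations} gives
\[
g_7(e)\le K\theta e^{10}\le\frac{K\theta\eta^pG(e)}{\Lambda}=\frac{KG(e)}{\Lambda\theta\eta}.
\]
Since $\Lambda\theta\eta\ge1$, the other two bounds follow.

\subsubsection{Inequality \eqref{eqn:noise}}
Given the positions of the nonzeros outside $\cC$, the $e_i$ are independent. As $G$ is convex and the entries have mean zero, the conditional mean of $G(e_i)$ is nondecreasing in the set of columns that meet row $i$. By Lemma \ref{lem:na} it suffices to show that $\EE G(e_i)\le K$.

The variable $e_i$ is a sum of independent symmetric terms bounded by $2$. By \eqref{eqn:tail} its variance is $v\le4b/m\le4\eta^p/\Lambda$. Expanding the tenth power gives $\EE e_i^{10}\le K(v+v^5)\le K\eta^p/\Lambda$.

Next write $e_i=e_i'+e_i''$, where $e_i'$ collects the terms with $|z_j|>\eta$. By symmetry and $p\le2$, the moment $\EE|e_i'|^p$ is at most the sum of the $p$-th absolute moments of its terms. This is at most $4\Psi_1(\z)/m\le4\eta^p$. Also $\EE|e_i''|^2\le4\eta^{2-p}\Psi_1(\z)/m\le4\eta^2$. Hence $\EE|e_i/\eta|^p\le K$, which completes the derivation.

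\end{document}
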